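# Sharp Sample Complexity and the Value of Interaction for Uniformity Testing under Functional Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional local differential privacy (FLDP) uses a trade-off function $f$ to limit how well two inputs can be told apart. Lee, Ahn and Park (2023) proved estimation lower bounds under FLDP that vary continuously with a tail exponent $\kappa\in[0,1]$, whose endpoints correspond to no privacy and to pure local privacy. We determine how far their contraction method can be pushed for testing uniformity on $d$ symbols. For every nontrivial $f$ and every separation below a universal constant, we find the sample complexity of private-coin, public-coin and sequentially interactive mechanisms, up to universal constants. Two rounds attain the sequential rate.

Sequential interaction does not improve the public-coin rate at either endpoint. We show that it gives a polynomial gain whenever $f$ is symmetric and its privacy profile decays as $t^{-\kappa}$ with $0<\kappa<1$. At fixed separation, the sequential sample complexity is then of order $d^{(1+\kappa)^2/(2+\kappa)}$ for $\kappa<\sqrt2-1$ and $d^{2(1+\kappa)/(3+\kappa)}$ for $\kappa>\sqrt2-1$. Both rates are polynomially larger than the general lower bound previously available for interactive testing.

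## 1 Introduction

Under local differential privacy (LDP), individuals randomize their own records before anyone else sees them. The statistical cost is well understood when every likelihood ratio is bounded by $e^\epsilon$, which is called pure or $\epsilon$-LDP (Duchi et al., 2018). Dong et al. (2022) replaced this bound with a constraint on the adversary's whole error curve. Let $T(P,Q)(y)$ be the least type II error of a level-$y$ test of $P$ against $Q$. Functions of this form are called trade-off functions.

**Definition 1.1** ($f$-FLDP). A mechanism $M$ is $f$-FLDP if $T(M(x),M(x'))\ge f$ for all inputs $x,x'$.

Lee et al. (2023) studied minimax estimation under this constraint. Their main tool bounds the divergence between privatized distributions in terms of the $(1+\kappa)$th power of the total variation between the inputs. Here $\kappa$ measures the decay of the privacy profile
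$$\delta_f(t)=\sup_{0\le y\le1}\{1-ty-f(y)\}.$$
They matched their bounds for $\kappa=1$ and asked for optimal procedures in the intermediate range.

We take up the testing counterpart of that question: deciding whether a distribution on $d$ symbols is uniform or at $\ell_1$ distance at least $\alpha$ from uniform. For this problem, the intermediate range behaves unlike either endpoint. A slowly decaying profile permits a few very informative reports, and an interactive collector can use them to choose what to ask everyone else. We determine the value of this strategy and prove that no sequential strategy has a better rate.

### 1.1 Related Works

Without privacy, uniformity testing takes $\sqrt d/\alpha^2$ samples, up to constants (Paninski, 2008). Under $\epsilon$-LDP with $\epsilon\le1$, it takes $d^{3/2}/(\alpha\epsilon)^2$ samples with private coins and $d/(\alpha\epsilon)^2$ with public coins (Acharya et al., 2020, 2021). Sequential interaction does not improve the latter rate (Amin et al., 2020; Berrett and Butucea, 2020). Canonne and Lyu (2022) treated large $\epsilon$ without interaction. Lam-Weil et al. (2022) and Dubois et al. (2023) treated smooth densities. Duchi and Ruan (2024) proved contraction inequalities under divergence-based privacy, and Pensia et al. (2023) studied two-point testing at large $\epsilon$.

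The closest work is Acharya et al. (2022). For an arbitrary family $\mathcal W$ of channels, they proved that sequential testing requires
$$n\gtrsim \frac{d}{\alpha^2\sqrt{\|\mathcal W\|_{\rm op}\|\mathcal W\|_*}},\tag{1}$$
where the norms are the largest operator norm and trace of a channel information matrix. They also constructed "leaky-query" channels for which interaction helps, and erasure channels for which (1) is loose.

Our sequential lower bound begins, as theirs does, with the posterior mean of Paninski's perturbation. Our non-interactive lower bounds use the method of Acharya et al. (2020). The idea of querying a clipped first-round estimate comes from Berrett and Butucea (2020).

### 1.2 Our Contributions

We associate a sequence $s_1\ge s_2\ge\cdots$ with each trade-off function. It controls both the eigenvalues of an $f$-FLDP channel and its contraction in each direction around the uniform distribution (Theorem 1). For every nontrivial $f$ and every $\alpha$ below a universal constant, it determines the sample complexity in all three models (Theorems 2 and 3).

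The main new step is to track how concentrated the collector's posterior mean is, as well as its Euclidean length. Rare informative reports produce a posterior mean supported mostly on a few symbols, and only other rare reports can exploit it fully. The bound (1) does not account for this.

For profiles of order $t^{-\kappa}$ with $0<\kappa<1$, at fixed $\alpha$, we obtain a polynomial gain from interaction, a polynomial improvement on (1), and a transition at $\kappa=\sqrt2-1$ (Corollary 1). The gain persists on the Sobolev classes of Lee et al. (Corollary 2). Under $\mu$-Gaussian LDP on large alphabets, the gain is exponential in $\mu^2$ (Corollary 3).

## 2 Backgrounds

Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise. Let $u$ be the uniform distribution on $[d]=\{1,\dots,d\}$, where $d\ge2$. We write $\|\cdot\|_q$ for the norm of $L^q(u)$ and $|\cdot|$ for the Euclidean norm. For a distribution $p$, put $e=p-u$ and $v=dp-1$, so that $\|v\|_1=\sum_x|e_x|$. The output distribution of $M$ under input distribution $p$ is $Mp$.

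### 2.1 Functional Local Differential Privacy

Definition 1.1 applies to both orders of $x,x'$. It is therefore unchanged when $f$ is replaced by the symmetric trade-off function $\max\{f,f^{-1}\}$ (Dong et al., 2022). **Throughout, $f$ is symmetric and nontrivial**, meaning that $f=f^{-1}$ and $f(y)\not\equiv1-y$.

The next lemma is a form of the familiar decomposition of a symmetric binary experiment into randomized responses (compare Kairouz et al., 2015). Expressions at $R=\infty$ are understood as limits.

**Lemma 1.** *There is a random variable $R\in[1,\infty]$, called the budget, such that $\delta_f(t)=\mathbb E[(R-t)_+/(R+1)]$ for $t\ge1$. Moreover:*

*(a) Drawing and publishing $R$, and then running a $(\log R)$-LDP mechanism, is $f$-FLDP.*

*(b) Let $Q_b$ be the joint law of $R$ and a bit that equals $b$ with probability $R/(R+1)$. If $M$ is $f$-FLDP, every pair $(Mp,Mp')$ is a post-processing of $(Q_1,Q_0)$.*

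**Definition 2.1** (Privacy spectrum). Put
$$w=\Big(\frac{R-1}{R+1}\Big)^2,\qquad s_j=\mathbb E[w\,1\{R\ge j\}],\qquad S_k=\sum_{j=1}^k s_j.$$

The *level* of a user is $\min\{\lfloor R\rfloor,d\}$. For $r\in[d]$, let $\pi_r=\mathbb E[w\,1\{\text{level}=r\}]$. Then
$$s_1=\sum_r\pi_r>0,\qquad S_k=\sum_r\pi_r\min\{r,k\}\quad(k\le d),$$
and $S_k/k$ is nonincreasing.

### 2.2 Private Minimax Testing Risk

Each of $n$ users holds an independent sample from $p$ and sends one report. In the *private-coin* model, the users randomize independently. In the *public-coin* model, their mechanisms may depend on a shared seed. In the *sequential* model, they may also depend on earlier reports. Each mechanism must be $f$-FLDP for every value of the seed and the earlier reports.

**Definition 2.2** (Private minimax testing risk). In each model, let
$$\mathcal R_n(\alpha)=\inf_{M,\phi}\max\Big\{\mathbb P_u(\phi=1),\ \sup_{\|v\|_1\ge\alpha}\mathbb P_p(\phi=0)\Big\},$$
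where the test $\phi$ sees the reports and the seed. The least $n$ with $\mathcal R_n(\alpha)\le1/3$ is denoted by $n_{\rm pri}$, $n_{\rm pub}$ or $n_{\rm seq}$, according to the model.

Below, $\alpha_0>0$ is a sufficiently small universal constant.

## 3 Minimax Testing Analysis Under FLDP

The lower bounds in this section apply to all $f$-FLDP mechanisms, including those not of the form in Lemma 1(a). The supplementary material contains the proofs.

### 3.1 Contraction Bounds

For a mechanism $M$ on $[d]$, let $L_x$ be the density of $M(x)$ with respect to $Mu$. Define
$$T_Mg=\frac1d\sum_xg(x)(L_x-1),\qquad T_M:L^2(u)\to L^2(Mu).$$
Then $\chi^2(Mp\|Mu)=\|T_Mv\|^2$. We also use the interpolation norm (Peetre's $K$-functional)
$$\|g\|_{(r)}=\inf\{\|g_1\|_2+\sqrt r\,\|g_2\|_1:\ g=g_1+g_2\},$$
which is monotone in the pointwise absolute value of $g$.

**Theorem 1** (Contraction). *Let $M$ be $f$-FLDP, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $T_M^*T_M$. Then:*

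*(i) $\sum_{j\le k}\lambda_j\le60S_k$ for every $k\le d$.*

*(ii) $\|T_Mg\|^2\lesssim\sum_r\pi_r\|g\|_{(r)}^2$ for every $g$.*

*When $d$ is a power of two, one mechanism attains (i) for all $k$, up to a universal constant. For each $g=dp-1$, some mechanism attains (ii) up to a universal constant.*

Taking $g_1=0$ gives $\chi^2(Mp\|Mu)\lesssim S_d\|v\|_1^2$, a total variation bound of the type proved by Lee et al. The sequential problem requires a different decomposition of $g$ at each level $r$.

### 3.2 Non-interactive Mechanisms

**Theorem 2.** *For every $f$, $d\ge2$ and $0<\alpha\le\alpha_0$,*
$$n_{\rm pri}\asymp\frac{d}{\alpha^2\sqrt{\Psi_{\rm pri}}},\qquad n_{\rm pub}\asymp\frac{d}{\alpha^2\sqrt{\Psi_{\rm pub}}},$$
*where $\Psi_{\rm pri}=S_d^2/d$ and $\Psi_{\rm pub}=\sum_{j\le d}s_j^2$.*

For $d=2^m$, identify $[d]$ with $\mathbb F_2^m$ and put $\chi_a(x)=(-1)^{a\cdot x}$. The optimal procedures use a chain of subspaces $A_1\subset\dots\subset A_m$ with $\dim A_b=b$.

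1. With private coins, each user draws and publishes a uniformly random chain. With public coins, the chain is fixed and the seed applies a uniformly random permutation to the symbols.
2. A user with budget $R$ and level $r$ takes the least $k=2^b\ge\max\{r,2\}$ and sets $\rho=(R-1)/(R+k-1)$.
3. The user reports $R$ and $Z=X+\Xi$. The noise $\Xi$ is uniform on $A_b^\perp$ with probability $\rho$, and uniform on $\mathbb F_2^m$ otherwise.
4. The collector forms $U(a)=\rho\,1\{a\in A_b\}\chi_a(Z)$ for $a\ne0$. It rejects when the averages of $U$ over two groups have a large inner product.

The public-coin test is repeated on a constant number of batches.

### 3.3 Sequential Mechanisms

**Theorem 3.** *For every $f$, $d\ge2$ and $0<\alpha\le\alpha_0$,*
$$n_{\rm seq}\asymp\min\Big\{n:\ n^2\Psi_{\rm seq}(n)\ge\frac{d^2}{\alpha^4}\Big\},\qquad \Psi_{\rm seq}(n)=\sum_{j=1}^d s_j\,s_{\lceil j^2/(nS_j)\rceil}.$$
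*A protocol with two rounds attains this rate.*

Replacing the second factor in each summand by $s_j$ gives the public-coin rate. Replacing it by $s_1$ gives the order of (1).

Suppose $nS_d\ge d$, and define
$$k(r)=\max\{k\le d:\ k^2\le nrS_k\},\qquad r\in[d].$$
Since $nS_k\ge k$ for $k\le d$, and $k^2/S_k$ is increasing, we have
$$k(r)\ge r,\qquad \Psi_{\rm seq}(n)=\sum_r\pi_rS_{k(r)}.\tag{2}$$
Informally, a second-round user of level $r$ can exploit first-round reports up to level $k(r)$. The next lemma lets the collector ask a different question at each level.

**Lemma 2.** *Given $\tau_r>0$ and functions $F_r:[d]\to[-\tau_r,\tau_r]$ for $r\in[d]$, there is an $f$-FLDP mechanism with real output $Y$ such that, for every $p$,*
$$\mathbb E_pY=\sum_r\pi_r\sum_xe_xF_r(x),\qquad \mathbb E_pY^2\lesssim\sum_r\pi_r\Big\{\frac{\tau_r^2}{r}+\sum_x\Big(p_x+\frac1d\Big)F_r(x)^2\Big\}.$$

The optimal protocol uses three groups of $N=\lfloor n/3\rfloor$ users. Groups 0 and 1 report in the first round, and group 2 in the second. Put
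$$\sigma_r^2=NS_{k(r)},\qquad \tau_r=C_2(\sigma_r+k(r)),\qquad V=\sum_r\pi_r\sigma_r^2=N\Psi_{\rm seq}(n),$$
where $C_2$ is a universal constant.

1. Group 0 runs the random-sign test of Section D.3, which detects alternatives with large $|e|$.
2. User $i$ of group 1 publishes $R_i$, which determines $w_i$ and the level $r_i$. The user also publishes conditionally independent bits $B_{ix}$, $x\in[d]$. Their mean is $1/2$ if $x=X_i$, and $b_i=1/(R_i+1)$ otherwise. This is the $(\log R_i)$-LDP unary encoding of Wang et al. (2017).
3. With $c_{ir}=\sqrt{w_i}\min\{r_i,k(r)\}$, the collector computes
$$W_r(x)=\sum_ic_{ir}\Big(B_{ix}-b_i-\frac{\sqrt{w_i}}{2d}\Big),\qquad \hat\sigma_r^2=\sum_i\sqrt{w_i}\,c_{ir}.$$
4. Call $r$ *good* if $\sigma_r^2/2\le\hat\sigma_r^2\le2\sigma_r^2$. For good $r$, let $F_r$ be $W_r$ clipped to $[-\tau_r,\tau_r]$. Otherwise let $F_r=0$.
5. Group 2 applies Lemma 2 to these functions. Reject if group 0 rejects or if the average $\bar Y$ is at least $\zeta=V\alpha^2/(256d)$.

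## 4 Comparison of Minimax Optimal Mechanisms

We first consider profiles with $\delta_f(t)\asymp t^{-\kappa}$ for $t\ge1$. An example is
$$f(y)=(1-y^a)^{1/a},\qquad a=\kappa/(1+\kappa).$$
Symmetry matters here. Lee et al. use the example $1-y^a$, whose inverse is at least $1-y/a$. That example therefore already forces pure $\log(1/a)$-LDP.

**Corollary 1** (Polynomial profiles). *Let $\delta_f(t)\asymp t^{-\kappa}$ for $t\ge1$, with $0<\kappa<1$, and let $\alpha\le\alpha_0$. With constants depending on $f$,*
$$n_{\rm pri}\asymp\frac{d^{1/2+\kappa}}{\alpha^2},\qquad n_{\rm pub}\asymp\frac1{\alpha^2}\begin{cases}d^{1/2+\kappa},&\kappa<1/2,\\ d/\sqrt{\log d},&\kappa=1/2,\\ d,&\kappa>1/2,\end{cases}$$
$$n_{\rm seq}\asymp\frac{d^{(1+\kappa)/2}}{\alpha^2}+\begin{cases}\big(d^{(1+\kappa)^2}/\alpha^4\big)^{1/(2+\kappa)},&\kappa<\sqrt2-1,\\[2pt] \big(d/\alpha^2\big)^{2(1+\kappa)/(3+\kappa)},&\kappa>\sqrt2-1.\end{cases}$$
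*For $\kappa=\sqrt2-1$ and fixed $\alpha$, we have $n_{\rm seq}\asymp(d^2/\log d)^{\sqrt2-1}$, with constants also depending on $\alpha$.*

*If instead $\int_1^\infty\delta_f<\infty$, then $n_{\rm pri}\asymp d^{3/2}/\alpha^2$ and $n_{\rm pub}\asymp n_{\rm seq}\asymp d/\alpha^2$, with constants depending on $f$.*

The table gives the orders at fixed $\alpha$.

| Constraint | Private coins | Public coins | Sequential | Bound (1) |
|---|---|---|---|---|
| No privacy | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| $\kappa=1/4$ | $d^{3/4}$ | $d^{3/4}$ | $d^{25/36}$ | $d^{5/8}$ |
| $\kappa=1/2$ | $d$ | $d/\sqrt{\log d}$ | $d^{6/7}$ | $d^{3/4}$ |
| $\kappa=3/4$ | $d^{5/4}$ | $d$ | $d^{14/15}$ | $d^{7/8}$ |
| Pure LDP, fixed $\epsilon$ | $d^{3/2}$ | $d$ | $d$ | $d$ |

Formula (2) explains the transition. A fraction of order $r^{-\kappa}$ of the users have level at least $r$, while $S_{k(r)}$ grows as $r^{(1-\kappa)/(1+\kappa)}$ until $k(r)=d$. The two exponents balance at $\kappa=\sqrt2-1$. Above this value, ordinary users supply the second-round information. Below it, rare users do.

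**Corollary 2** (Smooth densities). *Let $\delta_f(t)\asymp t^{-\kappa}$ with $0<\kappa<1$, and fix $\beta>1/2$ and $r_0>1$. Let $\mathcal F_\beta[r_0]$ consist of the densities on $[0,1]$ whose trigonometric coefficients satisfy $\sum_jj^{2\beta}\theta_j^2\le r_0^2$. As $\alpha\to0$, testing $h\equiv1$ against $h\in\mathcal F_\beta[r_0]$ with $\int|h-1|\ge\alpha$ has sample complexity of order $\alpha^{-2-\gamma/\beta}$, where*
$$\gamma_{\rm pri}=\tfrac12+\kappa,\qquad \gamma_{\rm pub}=\min\{1,\tfrac12+\kappa\}\ \ (\kappa\ne\tfrac12),\qquad \gamma_{\rm seq}=\tfrac{1+\kappa}2.$$
*The constants depend on $f$, $\beta$ and $r_0$.*

Finally, consider $\mu$-Gaussian LDP, where $f=T(N(0,1),N(\mu,1))$.

**Corollary 3** (Gaussian LDP). *For $\mu\ge1$, $\alpha\le\alpha_0$ and all sufficiently large $d\ge d_0(\mu)$, with universal constants,*
$$n_{\rm pri}\asymp\frac{d^{3/2}}{\alpha^2}e^{-\mu^2},\qquad n_{\rm pub}\asymp\frac d{\alpha^2}\sqrt\mu\,e^{-3\mu^2/8},\qquad n_{\rm seq}\asymp\frac d{\alpha^2}e^{-\mu^2/2}.$$

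Under pure LDP, $R$ is constant, so $\Psi_{\rm seq}\le s_1S_d=\Psi_{\rm pub}$. Sequential interaction then gains at most a universal constant for every $\epsilon$. Under Gaussian LDP the gain is unbounded in $\mu$.

## 5 Conclusion

For small separations, the privacy spectrum determines the sample complexity of uniformity testing under every nontrivial FLDP constraint in all three models. Along the polynomial profiles, the private-coin rate improves on pure LDP for every $\kappa<1$, while the public-coin exponent improves only for $\kappa<1/2$. The sequential rate at fixed separation changes form at $\kappa=\sqrt2-1$.

The results have three limitations. They concern testing a uniform null, and do not address the two estimation problems of Lee et al. They fix the error probability at $1/3$. They also assume that each user reports once, so fully interactive protocols are not covered.

# Supplementary Material

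## A Proof of Lemma 1 and a Moment Bound

We use two facts stated in Dong et al. (2022).

- For symmetric $f$, a pair has trade-off function at least $f$ if and only if its densities satisfy $\int(q-tp)_+\le\delta_f(t)$ in both orders for all $t\ge1$.
- By Blackwell's theorem, a pair with a larger trade-off function is a post-processing of a pair with a smaller one.

Write $f=T(P,Q)=T(Q,P)$, with densities $p,q$. Let $R=\max\{p,q\}/\min\{p,q\}$, evaluated at a sample from $(P+Q)/2$. For $t\ge1$,
$$\delta_f(t)=\frac12\int\{(q-tp)_++(p-tq)_+\}=\mathbb E\frac{(R-t)_+}{R+1}.$$

Under $(\log R)$-LDP, the probabilities $y,y'$ of an event at two inputs satisfy $y'\le Ry$ and $1-y\le R(1-y')$. Hence $y'-ty\le(R-t)_+/(R+1)$. Averaging over $R$ proves (a).

The symmetric pair $(Q_1,Q_0)$ has profile exactly $\delta_f$. By joint convexity of $\int(q-tp)_+$, the pair $(Mp,Mp')$ has profile at most $\delta_f$ in both orders. The two facts above give (b). ∎

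**Lemma 3.** *Let $M$ be $f$-FLDP, let $p'$ have full support, and let $L$ be the density of $Mp$ with respect to $Mp'$. For every integer $k\ge1$, with expectations under $Mp'$,*
$$\mathbb E[(L-1)^21\{L\le2k\}]\le15S_k,\qquad \mathbb E[(L-1)1\{L>2k\}]\le15S_k/k.$$

*Proof.* The function $\psi(y)=(y-1)^2/(y+k)$ is convex on $[0,\infty)$. By Lemma 1(b) and data processing,
$$k\,\mathbb E\psi(L)\le\mathbb E\Big[w\Big(\frac{k(R+1)}{R+k}+\frac{k(R+1)}{1+kR}\Big)\Big].$$
The first fraction is at most $\min\{k,R+1\}\le3\min\{k,\lfloor R\rfloor\}$, and the second is at most $2$. Thus $k\,\mathbb E\psi(L)\le5S_k$. Finally, $(y-1)^2\le3k\psi(y)$ for $y\le2k$, and $y-1\le3\psi(y)$ for $y>2k$. ∎

## B Proof of Theorem 1

**Part (i).** Write $T_M=T_1+T_2$, with kernels $(L_x-1)1\{L_x\le2k\}$ and $(L_x-1)1\{L_x>2k\}$. Lemma 3 gives the Hilbert–Schmidt bound $\|T_1\|_{\rm HS}^2\le15S_k$.

The second kernel is nonnegative. Its average over $x$ is at most $d^{-1}\sum_xL_x=1$, and its integral over the output is at most $15S_k/k$ for each $x$. Cauchy–Schwarz therefore gives $\|T_2\|_{\rm op}^2\le15S_k/k$. For orthonormal $g_1,\dots,g_k$,
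$$\sum_j\|T_Mg_j\|^2\le2\|T_1\|_{\rm HS}^2+2k\|T_2\|_{\rm op}^2\le60S_k.$$
This proves (i). Summation by parts then gives $\sum_j\lambda_j^2\le60\sum_j\lambda_js_j$, so
$$\sum_j\lambda_j^2\le60^2\,\Psi_{\rm pub}.\tag{3}$$

**Part (ii).** For nonempty $A\subset[d]$, let $L_A$ be the average of $L_x$ over $A$. Then $T_M1_A=u(A)(L_A-1)$ and $0\le L_A\le1/u(A)$.

Suppose $a=u(A)\ge b=u(B)>0$, and put $k=\lfloor1/a\rfloor$. Then $L_A\le2k$ and $|L_A-1|\le k$. Split according to whether $L_B\le2k$, and use Cauchy–Schwarz on that event. Lemma 3 gives $\mathbb E|(L_A-1)(L_B-1)|\le30S_k$. Hence
$$\langle T_M1_A,T_M1_B\rangle\le30\sum_r\pi_r\min\{rab,a,b\}.$$
For $g\ge0$, write $g=\int_0^\infty1\{g>t\}\,dt$ and $a_t=u(g>t)$. It follows that
$$\|T_Mg\|^2\le30\sum_r\pi_rI_r,\qquad I_r=\iint\min\{ra_ta_{t'},a_t,a_{t'}\}\,dt\,dt'.$$

Fix $r$ and a decomposition $g=g_1+g_2$ with $m=\|g_1\|_2+\sqrt r\|g_2\|_1>0$. Put $\tau=\sqrt r\,m$. Then
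$$\|\min\{g,\tau\}\|_2^2\le2\|g_1\|_2^2+2\tau\|g_2\|_1\le4m^2,$$
$$\|(g-\tau)_+\|_1\le\|g_2\|_1+\|g_1\|_2^2/\tau\le2m/\sqrt r.$$
Splitting both integrals in $I_r$ at $\tau$ gives
$$I_r\le\|\min\{g,\tau\}\|_2^2+2\tau\|(g-\tau)_+\|_1+r\|(g-\tau)_+\|_1^2\le12m^2.$$
Thus $I_r\le12\|g\|_{(r)}^2$. For general $g$, apply this to its positive and negative parts.

Attainment of (i) and (ii) is proved in Sections D.1 and D.2. ∎

## C Lower Bounds

Let $D=\lfloor d/2\rfloor\ge d/3$, and fix an amplitude $\bar\alpha\le1$. For $\theta\in[-1,1]^D$, put
$$v_\theta(2j-1)=\bar\alpha\theta_j,\qquad v_\theta(2j)=-\bar\alpha\theta_j,\qquad p_\theta=(1+v_\theta)/d,$$
with $v_\theta=0$ on any remaining symbol. Let $\mathbb P_\theta$ be the law of the reports, and let $\bar{\mathbb P}$ be its mixture under a prior.

If the prior gives probability at least $0.96$ to $\|v_\theta\|_1\ge\alpha$, then a test with both errors at most $0.34$ forces $\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)>1/4$. It therefore suffices to make the $\chi^2$ or Kullback–Leibler divergence a small constant. In the models with a seed, our priors do not depend on it, so we may condition on it.

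### C.1 Lower bounds in Theorem 2

Let $\Pi$ be the orthogonal projection onto a subspace of $\mathbb R^D$ of dimension $\ell\ge D/2$. Let $G\sim N(0,\Pi)$, and let $\theta$ have the law of $G$ conditioned on the cube $\mathcal C=[-1,1]^D$.

Šidák's inequality states that the probability of a centered box under a centered Gaussian is at least the product of its marginal probabilities. It gives $\mathbb P(G\in\mathcal C)\ge0.68^D\ge0.46^\ell$. Chernoff's bound gives $\mathbb P(|G|^2\le10^{-4}\ell)\le0.017^\ell$. Thus, with probability at least $0.96$,
$$\sum_j|\theta_j|\ge|\theta|^2\ge10^{-4}d/6.$$
On this event, the choice $\bar\alpha=3\cdot10^4\alpha$ gives $\|v_\theta\|_1\ge\alpha$.

Anderson's inequality states that translating a symmetric convex set cannot increase its centered Gaussian measure. Hence, for every $a\in\mathbb R^D$,
$$\mathbb E\exp(a\cdot\theta)=\exp(|\Pi a|^2/2)\,\frac{\mathbb P(G+\Pi a\in\mathcal C)}{\mathbb P(G\in\mathcal C)}\le\mathbb E\exp(a\cdot G).\tag{4}$$

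Define the positive semidefinite matrix $H$ by
$$\sum_i\langle T_{M_i}v_\theta,T_{M_i}v_{\theta'}\rangle=\frac{2\bar\alpha^2}d\,\theta^\top H\theta'.$$
It is a sum of compressions of the operators $T_{M_i}^*T_{M_i}$. Theorem 1(i) and (3) give $\operatorname{tr}H\le60nS_d$ and $\|H\|_F\le60n\sqrt{\Psi_{\rm pub}}$.

Put $A=(2\bar\alpha^2/d)\Pi H\Pi$, and let primes denote independent copies. If $\|A\|_F^2\le1/2$, then $1+y\le\exp(y)$ and two applications of (4) give
$$
\begin{aligned}
1+\chi^2(\bar{\mathbb P}\|\mathbb P_0)&=\mathbb E\prod_i\big(1+\langle T_{M_i}v_\theta,T_{M_i}v_{\theta'}\rangle\big)\\
&\le\mathbb E\exp(G^\top AG')=\det(I-A^2)^{-1/2}\le\exp(\|A\|_F^2).
\end{aligned}
$$

For public coins, take $\Pi=I$. For private coins, project onto the eigenvectors of the $\lceil D/2\rceil$ smallest eigenvalues of $H$. Each of these eigenvalues is at most $2\operatorname{tr}H/D$, so
$$\|\Pi H\Pi\|_F^2\le2(\operatorname{tr}H)^2/D\lesssim n^2\Psi_{\rm pri}.$$
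In both cases $\|A\|_F^2\lesssim\alpha^4n^2\Psi/d^2$, with the corresponding $\Psi$. This proves the lower bounds. ∎

### C.2 Lower bound in Theorem 3

Let $\theta$ be uniform on $\{-1,1\}^D$ and take $\bar\alpha=3\alpha/2\le1/5$, so that $\|v_\theta\|_1\ge\alpha$. Put $\bar v_t=\mathbb E[v_\theta\mid Z_1,\dots,Z_t]$.

Under the mixture, the next input has conditional law $(1+\bar v_t)/d$. The chain rule, the inequality $D_{kl}\le\chi^2$ and Theorem 1(ii) give
$$D_{kl}(\bar{\mathbb P}\|\mathbb P_0)\lesssim\sum_{t=0}^{n-1}\sum_r\pi_r\,\mathbb E\|\bar v_t\|_{(r)}^2.\tag{5}$$

**Lemma 4.** *For $t\le n$ and $r,k\in[d]$,*
$$\mathbb E\|\bar v_t\|_{(r)}^2\lesssim\frac{\alpha^4}{d^2}\Big[nS_k+1\{k<d\}\,r\Big\{\frac{nS_k}k+\Big(\frac{nS_k}k\Big)^2\Big\}\Big].$$

*Proof.* Let $\xi_j=\mathbb E[\theta_j\mid Z_1,\dots,Z_t,\theta_{-j}]$. Then $\bar v_t=\mathbb E[v_\xi\mid Z_1,\dots,Z_t]$. By Jensen's inequality, it suffices to bound $\mathbb E\|v_\xi\|_{(r)}^2$. We do this conditionally on $\theta$, and write $\mathbb E_i$ for expectation given $\theta$ and the first $i-1$ reports.

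Let $L_{ix}$ be the density of $M_i(x)$ with respect to $M_ip_\theta$, evaluated at $Z_i$. Since $\sum_xp_\theta(x)L_{ix}=1$ and $p_\theta\ge4/(5d)$,
$$\frac1d\sum_xL_{ix}\le\frac54.\tag{6}$$
The log-likelihood ratio for flipping $\theta_j$ is
$$\ell_j=\sum_{i\le t}\log(1+y_{ij}),\qquad y_{ij}=-\frac{2\bar\alpha\theta_j}d(L_{i,2j-1}-L_{i,2j}).$$
By (6), $|y_{ij}|\le1/2$. By Bayes' rule, $|\xi_j|=|\tanh(\ell_j/2)|\le\min\{1,|\ell_j|\}$.

Split $L_{ix}-1$ into its parts on $\{L_{ix}\le2k\}$ and $\{L_{ix}>2k\}$. This gives a corresponding split $y_{ij}=y'_{ij}+y''_{ij}$, with $\mathbb E_iy'_{ij}=-\mathbb E_iy''_{ij}$. We have
$$|\log(1+y)-y|\le y^2\le4(y')^2+|y''|.$$
For the last inequality, use $y^2\le4(y')^2$ when $|y''|\le|y'|$, and $y^2\le|y|/2\le|y''|$ otherwise. Consequently $|\xi_j|\le g_j+h_j$, where
$$g_j=\Big|\sum_i(y'_{ij}-\mathbb E_iy'_{ij})\Big|+\min\Big\{1,4\sum_i(y'_{ij})^2\Big\},\qquad h_j=\sum_i\big(2|y''_{ij}|+\mathbb E_i|y''_{ij}|\big).$$

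Orthogonality of martingale differences, the inequality $\min\{1,z\}^2\le z$ and Lemma 3 give
$$\mathbb Eg_j^2\lesssim\alpha^2nS_k/d^2.\tag{7}$$

If $k=d$, then $h_j=0$ by (6). Otherwise put
$$J_i=\frac1d\sum_x(L_{ix}-1)1\{L_{ix}>2k\},\qquad b=15S_k/k.$$
We have $0\le J_i\le5/4$ and $\mathbb E_iJ_i\le b$. Expanding the square gives $\mathbb E(\sum_iJ_i)^2\le\frac54nb+(nb)^2$. Since $d^{-1}\sum_jh_j\lesssim(\alpha/d)(\sum_iJ_i+nb)$,
$$\mathbb E\Big(\frac1d\sum_jh_j\Big)^2\lesssim\frac{\alpha^2}{d^2}\{nb+(nb)^2\}.\tag{8}$$
Finally, monotonicity of the norm gives
$$\|v_\xi\|_{(r)}^2\lesssim\alpha^2\Big\{\frac1d\sum_jg_j^2+r\Big(\frac1d\sum_jh_j\Big)^2\Big\}.$$
Combining this with (7) and (8) proves the lemma. ∎

If $nS_d<d$, use $k=d$ for every $r$. Then (5) is $\lesssim\alpha^4n^2s_1S_d/d^2\le\alpha^4$.

If $nS_d\ge d$, use $k=\min\{k(r)+1,d\}$, for which $S_k\le2S_{k(r)}$. When $k<d$, we have $k>r$ and $k^2>nrS_k$. The bracket in Lemma 4 is therefore at most $3nS_k$. By (2), the sum (5) is $\lesssim\alpha^4n^2\Psi_{\rm seq}(n)/d^2$.

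In both cases,
$$D_{kl}(\bar{\mathbb P}\|\mathbb P_0)\lesssim\alpha^4+\alpha^4n^2\Psi_{\rm seq}(n)/d^2.$$
Let $n_0$ be the minimum in Theorem 3. The function $\Psi_{\rm seq}$ is nondecreasing and at most $d$, so $n_0\ge2$. For $c\le1$ and $n\le c(n_0-1)$, the divergence is $\lesssim\alpha_0^4+c^2$. Taking $\alpha_0$ and $c$ small proves the lower bound. ∎

## D Upper Bounds

In each model, we show that a test exists when
$$\alpha^4n^2\Psi\ge K^2d^2,\tag{9}$$
where $K$ is a large universal constant. This suffices for Theorem 3 as well as Theorem 2, because $\Psi_{\rm seq}$ is nondecreasing. Since $\Psi\le d$, condition (9) gives $n\ge K$. We may therefore split the users into any fixed number of groups.

### D.1 Upper bounds in Theorem 2

We may assume that $d$ is a power of two. Otherwise, let $d'<2d$ be the next power of two. Keep each input with probability $d/d'$, and otherwise replace it by a uniform new symbol. This preserves uniformity and reduces the separation and $\Psi$ by at most a factor of two.

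The mechanism of Section 3.2 has likelihood ratios at most $1+\rho k/(1-\rho)=R$, so Lemma 1(a) applies. Since $r\le k\le2r$, we have $\rho\ge\sqrt w/3$.

For $a\ne0$, put
$$h_a=\mathbb E[\rho^21\{a\in A_b\}],\qquad \hat v(a)=\mathbb E_p\chi_a(X),\qquad \nu_a=h_a\hat v(a).$$
In the public-coin model, these are computed after the permutation. Then $\mathbb EU=\nu$. The second-moment matrix $\Sigma$ of $U$ has diagonal $h$. For $a\ne a'$,
$$|\Sigma_{aa'}|=\mathbb E[\rho^31\{a,a'\in A_b\}]\,|\hat v(a+a')|\le|\nu_{a+a'}|.$$
Hence $\|\Sigma\|_F\le|h|+\sqrt d\,|\nu|$.

*Private coins.* Every $h_a$ equals $\mathbb E[\rho^2(k-1)]/(d-1)\ge S_d/(18d)$. Thus $|h|^2\gtrsim\Psi_{\rm pri}$. Under the alternative, Parseval's identity gives $|\nu|^2\ge|h|^2\alpha^2/d$.

*Public coins.* List the nonzero vectors as $a_1,a_2,\dots$ in the order in which they enter the chain. Then $h_{a_1}\ge s_1/9$ and $h_{a_j}\ge s_{j+1}/9$. Thus $|h|^2\gtrsim\Psi_{\rm pub}$.

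For this fixed-chain mechanism, $T_M\chi_a=U(a)$, and these variables are orthogonal under $u$. The $h_a$ are therefore eigenvalues of $T_M^*T_M$. The $k$ largest eigenvalues sum to at least $S_k/18$, which proves attainment of Theorem 1(i).

Under the random permutation, $\hat v(a)=\sum_x\omega_xe_x$ for a uniform balanced sign vector $\omega$. Its second moment is $d|e|^2/(d-1)\ge\alpha^2/d$. Generate $\omega$ by a random perfect matching and an independent sign for each pair. Conditioning on the matching gives $\mathbb E\hat v(a)^4\le12|e|^4$. The Minkowski and Paley–Zygmund inequalities now give
$$\mathbb P\big(|\nu|^2\ge|h|^2\alpha^2/(2d)\big)\ge1/48.$$

*The test.* With two groups of $N\asymp n$ users, the statistic $\langle\bar U,\bar U'\rangle$ has mean $|\nu|^2$ and variance at most
$$2|\nu|^2\|\Sigma\|_F/N+\|\Sigma\|_F^2/N^2.$$
Reject when it exceeds $|h|^2\alpha^2/(4d)$. By (9), $N|h|\alpha^2/d\gtrsim K$. Under the null $\nu=0$, so the rejection probability is $O(K^{-2})$.

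When $|\nu|^2\ge|h|^2\alpha^2/(2d)$, we have $\|\Sigma\|_F/(N|\nu|^2)=O(1/K)$, so the acceptance probability is $O(1/K)$. For public coins, use a fixed number of batches with independent permutations and reject if any batch rejects. ∎

### D.2 Proof of Lemma 2

A user with budget $R$ and level $r$ sets
$$J=\lfloor\log_4r\rfloor,\qquad \Gamma=\{\pm1,\pm2,\pm4,\dots,\pm2^J\},\qquad a_r=\tau_r2^{-J}\le2\tau_r/\sqrt r.$$
The user rounds $z=F_r(X)/a_r$, without bias, to one of the two neighboring points of $\Gamma$. The rounded value is kept with probability $\rho=(R-1)/(R+2J+1)$, and is otherwise replaced by a uniform element of $\Gamma$. Call the result $O$.

This is $(\log R)$-LDP, and $\rho\ge\sqrt w/2$. Given $R$ and $X$,
$$\mathbb EO=\rho z,\qquad \mathbb EO^2\le1+4z^2+\frac{2\sum_{j=0}^J4^j}{R+2J+1}\le4+4z^2.$$
Output $Y=w(a_rO/\rho-\mathbb E_uF_r)$, with $Y=0$ if $R=1$. Averaging over $R$ and $X$ gives both assertions. ∎

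*Attainment of Theorem 1(ii).* Let $v\ne0$. The dual norm of $\|\cdot\|_{(r)}$ is $\max\{\|F\|_2,\|F\|_\infty/\sqrt r\}$. We may therefore choose $F_r$ with
$$\|F_r\|_2\le\|v\|_{(r)},\qquad \|F_r\|_\infty\le\tau_r:=\sqrt r\|v\|_{(r)},\qquad \sum_xe_xF_r(x)=\|v\|_{(r)}^2.$$
Put $m=\sum_r\pi_r\|v\|_{(r)}^2$. Lemma 2 gives $\mathbb E_pY=m$, $\mathbb E_uY=0$ and $\mathbb E_uY^2\lesssim m$. By Cauchy–Schwarz, $\chi^2(Mp\|Mu)\gtrsim m$. ∎

### D.3 Upper bound in Theorem 3

Since $\Psi_{\rm seq}\le S_d^2$, condition (9) gives $nS_d\ge Kd$. In particular, (2) holds. The definitions and (9) also give
$$\tau_r^2\lesssim r\sigma_r^2,\qquad N\zeta^2\gtrsim K^2V,\qquad N\zeta\gtrsim K^2d/\alpha^2.\tag{10}$$

**Step 1: the random-sign test.** This is the one-bit hashing idea of Acharya et al. (2021). Draw independent public signs $\omega_x$, and apply Lemma 2 with $F_r=\omega$ and range $[-1,1]$ at every level. Each report has mean $s_1\sum_x\omega_xe_x$ and second moment $O(s_1)$. By Paley–Zygmund, $(\sum_x\omega_xe_x)^2\ge|e|^2/2$ with probability at least $1/12$.

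Divide group 0 into 60 batches with independent signs. Reject if some batch average exceeds a large constant times $\sqrt{s_1/n}$ in absolute value. By Chebyshev's inequality, this test has level $0.01$, and it has power $0.99$ whenever $ns_1|e|^2\ge C_1$, for a universal $C_1$.

Set $C_2=\sqrt{2(4+C_1)}$. It remains to treat the null and the alternatives with $ns_1|e|^2<C_1$. For those alternatives, $S_d\le ds_1$ and $|e|^2\ge\alpha^2/d$ imply
$$\sigma_r^2\le\frac{C_1d}{|e|^2}\le\frac{C_1d^2}{\alpha^2},\qquad \tau_*:=\max_r\tau_r\lesssim\frac d\alpha.\tag{11}$$

**Step 2: the budgets.** We have $\mathbb E\hat\sigma_r^2=\sigma_r^2$ and $\operatorname{Var}\hat\sigma_r^2\le k(r)\sigma_r^2$. A level therefore fails to be good with probability at most
$$4k(r)/\sigma_r^2\le4d/(NS_d)=O(1/K).$$
By Markov's inequality, with probability $1-O(1/K)$,
$$\sum_{r\text{ good}}\pi_r\sigma_r^2\ge V/2.\tag{12}$$

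From now on, condition on the budgets of group 1. If $p_x=t$, the bits $B_{ix}$ are independent over $i$, with means $b_i+t\sqrt{w_i}/2$. For $t\le2/d$, these means are at most $2/r_i$. Hence, for good $r$ and $t\le2/d$,
$$\operatorname{Var}W_r(x)\le4\sigma_r^2,\qquad |\mathbb EW_r(x)|\le\sigma_r^2|t-1/d|.\tag{13}$$
The same bounds hold when one summand is omitted.

**Step 3: the null.** Under $u$, the reports of group 2 have conditional mean zero. Lemma 2, (10) and (13) give $\mathbb E\bar Y^2\lesssim V/N$. Therefore $\mathbb P_u(\bar Y\ge\zeta)=O(K^{-2})$.

**Step 4: the first-round signal.** Consider a remaining alternative, and assume (12). Call $x$ *heavy* if $p_x>2/d$, and put $p'_x=\min\{p_x,2/d\}$.

For the analysis, replace each heavy input $X_i=x$ by a dummy symbol, independently with probability $1-p'_x/p_x$. Call the resulting inputs $X_i'$. Generate the bits for $X_i$ and $X_i'$ from the same independent uniform variables. A dummy input gives all bits mean $b_i$. The resulting functions satisfy $F'_r\le F_r$, with equality at every symbol that is not heavy. Define
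$$F'=\sum_r\pi_rF'_r,\qquad \Delta'=\sum_xe_xF'(x),\qquad \Delta''=\sum_r\pi_r\sum_xe_x(F_r-F'_r)(x)\ge0.$$

For good $r$, let $G_r(t)$ be the mean of $F_r(x)$ when $p_x=t$. This is a nondecreasing polynomial in $t$ and does not depend on $x$. Let $W_r^{-i}$ be $W_r(x)$ without its $i$th summand.

If $|W_r^{-i}|\le\tau_r-k(r)$, changing the $i$th bit from 0 to 1 increases the clipped value by exactly $c_{ir}$. Differentiating in the Bernoulli means gives
$$G_r'(t)\ge\frac12\sum_i\sqrt{w_i}\,c_{ir}\,\mathbb P\big(|W_r^{-i}|\le\tau_r-k(r)\big).$$
For $|t-1/d|\le\alpha/d$, equations (11) and (13) give $\mathbb E(W_r^{-i})^2\le(4+C_1)\sigma_r^2$. Each probability above is then at least $1/2$, so $G_r'(t)\ge\sigma_r^2/8$.

Using $\sum_xe_x=0$ and the monotonicity of $G_r$,
$$
\begin{aligned}
\mathbb E\sum_xe_xF'_r(x)&=\sum_xe_x\{G_r(p'_x)-G_r(1/d)\}\\
&\ge\frac{\sigma_r^2}8\sum_x|e_x|\min\Big\{|e_x|,\frac\alpha d\Big\}\ge\frac{\sigma_r^2\alpha^2}{32d}.
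\end{aligned}
$$
The last step holds because the symbols with $|e_x|\ge\alpha/(2d)$ contribute at least $\alpha/2$ to $\sum_x|e_x|$. By (12), $\mathbb E\Delta'\ge4\zeta$.

**Step 5: concentration of the signal.** Clipping is 1-Lipschitz, so (13) and Cauchy–Schwarz give $\operatorname{Var}F'(x)\le4s_1V$.

Given all the $X_i'$, the variables $F'(x)$ are independent across $x$. The conditional mean of $F'(x)$ is a nondecreasing function of $(1\{X_i'=x\})_i$. Indicators of independent categorical variables are negatively associated, meaning that nondecreasing functions of disjoint subfamilies have nonpositive covariance (Joag-Dev and Proschan, 1983). Hence $\operatorname{Cov}(F'(x),F'(y))\le0$ for $x\ne y$.

Separating the positive and negative $e_x$ gives
$$\operatorname{Var}\Delta'\le8s_1V|e|^2\le8C_1V/n.$$
By (10), $\Delta'\ge3\zeta$ with probability $1-O(K^{-2})$.

**Step 6: the second round.** Given the first round and the coupling, each report of group 2 has mean $\Delta'+\Delta''$. We have
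$$F_r^2\le2(F'_r)^2+4\tau_r(F_r-F'_r),$$
and $p_x+1/d\le3e_x$ at heavy symbols. By Lemma 2, the conditional second moment of a report is therefore $\lesssim Q+\tau_*\Delta''$, where
$$Q=V+\sum_r\pi_r\sum_x(p_x+1/d)F'_r(x)^2.$$

For every $x$, we have $(p_x+1/d)(p'_x-1/d)^2\le3e_x^2/d$. Thus (13) and (11) give
$$\mathbb EQ\lesssim V+\sum_r\pi_r\sigma_r^4|e|^2/d\lesssim V.$$
On the event $\Delta'\ge3\zeta$, Chebyshev's inequality bounds the conditional probability of $\bar Y<\zeta$ by a constant times
$$\frac{Q+\tau_*\Delta''}{N(2\zeta+\Delta'')^2}\le\frac Q{N\zeta^2}+\frac{\tau_*}{N\zeta}.$$
By (10) and (11), the right side has expectation $O(K^{-2})$. Both errors of the full test are therefore at most $0.01+O(1/K)$, which is below $1/3$ for large $K$. ∎

## E Proofs of the Corollaries

**Corollary 1.** Lemma 1 gives
$$\tfrac12\mathbb P(R\ge2t+1)\le\delta_f(t)\le\mathbb P(R>t),\qquad t\ge1.\tag{14}$$
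Since $w\ge1/9$ when $R\ge2$, it follows that $s_j\asymp j^{-\kappa}$ and $S_j\asymp j^{1-\kappa}$. Theorem 2 gives the non-interactive rates.

For the sequential rate, put $j_0=n^{1/(1+\kappa)}$. Then
$$\Psi_{\rm seq}(n)\asymp\sum_{j\le\min\{d,j_0\}}j^{-\kappa}+n^\kappa\sum_{j_0<j\le d}j^{-\kappa(2+\kappa)}.$$
The exponent $\kappa(2+\kappa)$ equals 1 at $\kappa=\sqrt2-1$. Therefore
$$\Psi_{\rm seq}(n)\asymp\begin{cases}\min\{d^{1-\kappa},\ n^\kappa d^{1-2\kappa-\kappa^2}\},&\kappa<\sqrt2-1,\\ \min\{d,j_0\}^{1-\kappa}\,(1+\log_+(d/j_0)),&\kappa=\sqrt2-1,\\ \min\{d^{1-\kappa},\ n^{(1-\kappa)/(1+\kappa)}\},&\kappa>\sqrt2-1.\end{cases}$$
Solving the inequality in Theorem 3 gives the stated rates.

If $\delta_f$ is integrable, (14) gives $S_\infty<\infty$. The last assertion then follows from Theorems 2 and 3, the bound $\Psi_{\rm seq}\le S_\infty^2$, and $n_{\rm seq}\le n_{\rm pub}$. ∎

For the example in Section 4, we have $y^a\le1-f(y)\le y^a/a$. Maximizing over $y$ gives $\delta_f(t)\asymp t^{-a/(1-a)}=t^{-\kappa}$.

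For the comparison with (1), take $d$ to be a power of two. The channel information matrix is, up to a constant factor, the matrix $H$ of Section C.1 with $n=1$. Theorem 1 bounds its operator norm by $60s_1$ and its trace by $60S_d$. Randomized response with budget $R$ on the parity of the symbol attains the first order. The private-coin mechanism of Section 3.2 attains the second. Thus (1) has order $d/(\alpha^2\sqrt{s_1S_d})$, which is $d^{(1+\kappa)/2}/\alpha^2$ for polynomial profiles.

**Corollary 2.** For the upper bound, let $g$ be the Fourier truncation of $h-1$ at degree $m\asymp\alpha^{-1/\beta}$, chosen so that the remainder has $L^2$ norm at most $\alpha/6$. Let $P_d$ average over $d=\lceil4\pi m\rceil$ equal cells. Bernstein's inequality for trigonometric polynomials gives
$$\int|g-P_dg|\le\frac1d\int|g'|\le\frac{2\pi m}d\int|g|\le\frac12\int|g|.$$
Hence $\int|P_d(h-1)|\ge\alpha/4$. Binning reduces the problem to $d\asymp\alpha^{-1/\beta}$ symbols at separation $\alpha/4$.

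For the lower bound, fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$, and let $d=2D$. Map symbols $2j-1$ and $2j$ to samples from the densities $D\{1\pm\psi(Dy-j+1)\}$ on the $j$th of $D$ equal cells. This preprocessing preserves $f$-FLDP by Lemma 1(b). It sends $u$ to the uniform density and $p_\theta$ to
$$h_\theta(y)=1+\bar\alpha\sum_j\theta_j\psi(Dy-j+1),\qquad \int|h_\theta-1|=\|v_\theta\|_1\int|\psi|.$$
The $q$th derivative of $h_\theta-1$ has $L^2$ norm $O(\bar\alpha D^q)$ for each integer $q\ge0$. By Hölder's inequality on the Fourier coefficients, its Sobolev norm of order $\beta$ is $O(\bar\alpha D^\beta)$. Thus $h_\theta\in\mathcal F_\beta[r_0]$ when $\bar\alpha\asymp\alpha$ and $D=\lfloor c\alpha^{-1/\beta}\rfloor$ with $c$ small. Section C uses only this family, so its lower bounds apply.

It remains to substitute $d\asymp\alpha^{-1/\beta}$ into the discrete rates. In the sequential case, $n=d^{(1+\kappa)/2}/\alpha^2$ satisfies $n\gtrsim d^{1+\kappa}$ because $\beta>1/2$. Hence $\Psi_{\rm seq}(n)\asymp d^{1-\kappa}$, including at $\kappa=\sqrt2-1$. All three rates have the form $d^\gamma/\alpha^2$. ∎

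**Corollary 3.** Here $R=\exp|\Lambda|$ with $\Lambda\sim N(\mu^2/2,\mu^2)$, so $\mathbb E\exp(\Lambda)=e^{\mu^2}$ and $\mathbb E\exp(-\Lambda)=1$. For $\mu\ge1$, the probability $\mathbb P(R\ge2)$ is bounded below. Hence $s_1\asymp1$ and $S_\infty\asymp e^{\mu^2}$.

Let primes denote independent copies, and let $\Phi$ be the standard normal distribution function. Then
$$\sum_{j\ge1}s_j^2=\mathbb E\big[ww'\min\{\lfloor R\rfloor,\lfloor R'\rfloor\}\big]\asymp\mathbb E\exp(\min\{\Lambda,\Lambda'\}).$$
The last expectation equals $2e^{\mu^2}\Phi(-\mu/\sqrt2)\asymp e^{3\mu^2/4}/\mu$. Theorem 2 gives the first two rates for large $d$.

Finally, $\Psi_{\rm seq}(n)\le s_1S_\infty$, and it converges to $s_1S_\infty$ as $n,d\to\infty$ by monotone convergence. The minimum in Theorem 3 is at least $d/\sqrt{s_1S_\infty}$, so it tends to infinity with $d$, uniformly in $\alpha\le\alpha_0$. This gives the third rate. ∎
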